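# Exponential Lower Bounds for Faithful Modular Translations between Languages of Abstract Constraint Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one kind of abstract constraint atom (c-atom) can be compiled into other kinds, for finite non-disjunctive programs under the conditional satisfaction semantics of Son, Pontelli, and Tu. The translations we consider work rule by rule, use private auxiliary atoms, and preserve answer sets one-to-one.

We prove two unconditional lower bounds of the form $2^{n^\varepsilon}$, for infinitely many domain sizes $n$. Both concern monotone, polynomial-time c-atoms used in recursion. First, tests on systems of linear inequalities need translations of this size even if the target language has weight constraints, difference constraints, and linear equations over all fields, all rings $\mathbb Z/q\mathbb Z$, and $\mathbb Z$. Second, tests on linear equations modulo a prime $p$ need this size if $p$ is invertible in every ring that the target uses. Consequently, the inclusion order on sets of primes embeds into the order of polynomial translatability between languages with polynomial-time answer set checking.

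The main step is an exponential lower bound for monotone real circuits with additional gates that test the solvability of linear systems.

## 1. Introduction and Motivation

Answer set programming has acquired many constructs beyond normal rules. They include weight constraints, parity constraints (Everardo et al., 2019), and difference and linear constraints (Janhunen et al., 2017). Son, Pontelli, and Tu (2007) gave a semantics under which any such construct can be treated as a c-atom and used in recursion. Their aim was a single framework in which results about these extensions are proved once. For computation, they suggested unfolding c-atoms into normal rules, and they noted that the result may be exponentially large.

Auxiliary atoms often avoid this growth. Weight rules have small normalizations (Bomanson, Gebser, & Janhunen, 2014), and the common aggregates can be rewritten into monotone sums and disjunction (Alviano, Faber, & Gebser, 2015). The usual requirement is that a translation be *polynomial, faithful, and modular* (Janhunen, 2006).

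A solver, however, need not be limited to normal rules. It may evaluate sums and run Gaussian elimination natively. This leads to the following question: *once a language supports some kinds of c-atoms, which other kinds does it obtain by translation?*

The complexity of answer set existence does not distinguish the languages studied here, since it is NP-complete for their ordinary finite encodings. Lower bounds for monotone Boolean circuits do not suffice either, because one test on a linear system can be exponentially stronger than such circuits (Göös et al., 2019). A program can apply many of these tests, over different rings, and reuse their outcomes in later tests. We prove lower bounds against this kind of computation.

The contributions of the paper are:

- A lower bound for monotone circuits that combine real-valued gates with linear-system gates (Theorem 1). Different gates may use different rings, and coefficients in fields are not charged.
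- Two separations between languages of c-atoms (Theorem 2). They hold even if the target allows arbitrary c-atoms in heads, under negation-as-failure by reduct, and on small domains. A modular translation must either be exponentially large or multiply the number of answer sets exponentially.
- A complete description of polynomial, faithful, and modular translatability among the languages obtained by adding equations over prime fields to weight and difference atoms (Corollary 1).

Section 2 defines the languages and translations. Section 3 turns translations into circuits, and Section 4 gives the circuit lower bound. Section 5 derives the separations. Section 6 discusses related work and the limits of the results, and Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries—Languages of Constraint Atoms

### 2.1 Syntax and Answer Sets

All programs and domains are finite. A *c-atom* is a pair $A=(A_d,A_c)$, where $A_d$ is a set of atoms and $A_c\subseteq 2^{A_d}$. We write $I\models A$ if $I\cap A_d\in A_c$. The c-atom is *monotone* if satisfaction is preserved under supersets. Its *complement* is $\bar A=(A_d,2^{A_d}\setminus A_c)$. An atom $a$ stands for the *elementary* c-atom $(\{a\},\{\{a\}\})$, and $\bot$ stands for $(\emptyset,\emptyset)$.

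A rule $r$ has the form
$$A\leftarrow A_1,\dots,A_i,\ \mathit{not}\ A_{i+1},\dots,\mathit{not}\ A_j .$$
We put $head(r)=A$, $pos(r)=\{A_1,\dots,A_i\}$, and $neg(r)=\{A_{i+1},\dots,A_j\}$. Models are defined classically.

**Definition 1 (Son et al., 2007).** Let $S\subseteq M$. The set $S$ *conditionally satisfies* $A$ with respect to $M$, written $S\models_M A$, if $I\models A$ whenever $S\subseteq I\subseteq M$. Let
$$T_P(S,M)=\bigcup\{M\cap head(r)_d \mid r\in P,\ S\models_M B \text{ for all } B\in pos(r),\ M\not\models B\text{ for all } B\in neg(r)\}.$$
A model $M$ of $P$ is an *answer set* if it is the least fixpoint of the monotone operator $T_P(\cdot,M)$. The set of answer sets is $AS(P)$.

These are the answer sets *by reduct*, with general heads. Answer sets *by complement* are obtained by first replacing each $\mathit{not}\ A$ with $\bar A$. Our results apply to them whenever this replacement yields a program of the target language.

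### 2.2 Concrete C-Atoms

In this paper, a *ring* is a field, $\mathbb Z/q\mathbb Z$ with $q\ge2$, or $\mathbb Z$.

**Definition 2.**

1. A *weight atom* holds in $I$ if $\sum_{a\in I\cap A_d}\omega_a$ lies in a given closed, possibly unbounded, interval. The weights are real and may have either sign.
2. A *parity atom* holds in $I$ if the truth values of its atoms solve a given linear system over $\mathbb F_2$.
3. A *test atom* is given by finitely many constraints on unknowns local to it. Each constraint is permanent or is guarded by an atom. The test atom holds in $I$ if the permanent constraints and those guarded by members of $I$ have no common solution.

A test atom is a *difference atom* if its constraints have the form $\xi_i-\xi_j\le\gamma$ over $\mathbb R$. It is an *inequality atom* if they are linear inequalities over $\mathbb R$. It is an *equation atom over $K$* if they are linear equations over the ring $K$. All test atoms are monotone.

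**Example 1.** Conditional satisfaction gives rise to linear algebra even without test atoms. Let $A$ be the parity atom for $a\oplus b=0$, $b\oplus c=1$, and consider
$$a\leftarrow\qquad c\leftarrow\qquad b\leftarrow h\qquad h\leftarrow\bar A .$$
Let $M=\{a,b,c,h\}$. Each equation holds somewhere between $\{a,c\}$ and $M$, but their sum $a\oplus c=1$ holds nowhere in that interval. So $\{a,c\}\models_M\bar A$, and $M$ is an answer set. □

**Definition 3.** Let $\mathcal K$ be a class of rings and let $k\ge2$. A program belongs to $\mathcal L(\mathcal K,k)$ if each c-atom in the positive part of a body is one of the following:

- an arbitrary c-atom with at most $k$ atoms in its domain;
- a weight atom or a difference atom;
- an equation atom over a ring in $\mathcal K$;
- if $\mathbb F_2\in\mathcal K$, a parity atom or the complement of one.

Heads and c-atoms under $\mathit{not}$ are unrestricted.

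The *size* $\|P\|$ charges $1+|A_d|$ for each occurrence of a c-atom $A$. For a test or parity atom in a positive body, complemented or not, it also charges the number of constraints. For an equation atom over a ring that is not a field, it further charges the binary length of the system, including the modulus. No other coefficients are charged, which only strengthens the lower bounds.

### 2.3 Translations

**Definition 4.** Consider a class of programs over a set $\mathcal A$ of atoms that is closed under taking subprograms. A *modular translation* assigns to each rule $r$ a program $tr(r)$ over $\mathcal A\cup H_r$, where the $H_r$ are pairwise disjoint sets of new atoms. Writing $tr(P)=\bigcup_{r\in P}tr(r)$, we require
$$\{N\cap\mathcal A\mid N\in AS(tr(P))\}=AS(P)$$
for every $P$ in the class. The translation is *faithful* if this projection is always one-to-one. It is *polynomial* if the size of $tr(r)$ is polynomially bounded in the size of $r$.

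Normal rules may be rewritten too, and $tr$ need not be computable.

**Example 2.** Without a limit on the number of answer sets, no superlinear lower bound for monotone c-atoms is possible. Let $A$ be monotone, and let $A'$ be its copy on new atoms $a'$. Replace $h\leftarrow A$ by the rules
$$(\{a'\},\{\emptyset,\{a'\}\})\leftarrow\qquad a''\leftarrow a\qquad a''\leftarrow \mathit{not}\ a'\qquad(a\in A_d),$$
$$h\leftarrow (a'')_{a\in A_d},\ \mathit{not}\ \overline{A'}\qquad\qquad \bot\leftarrow \mathit{not}\ \bar A,\ \mathit{not}\ h .$$
These rules guess a subset of $A_d$. They derive $h$ once that subset has been derived, provided it satisfies $A$. Their size is linear, but one answer set may acquire $2^{|A_d|}$ extensions. □

## 3. From Translations to Circuits

**Definition 5.** A *$(\mathcal K,k)$-circuit* has 0/1-valued inputs, one for each atom, followed by a sequence of real-valued gates of two kinds.

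- An *order gate* applies a coordinatewise nondecreasing function to at most $k$ earlier values. Constants are included.
- An *equation gate* has a list of linear equations over a ring in $\mathcal K$. Each equation is guarded by a condition $g\ge\theta$ on an earlier value $g$. The gate outputs 1 if the equations with true guards have no common solution, and 0 otherwise.

The *size* is the number of gates and equations, plus the binary lengths of the systems over rings that are not fields.

Every gate is nondecreasing in the values it reads. Order gates include conjunction, disjunction, addition, and maximum.

For a satisfiable monotone c-atom $A$ and an atom $h\notin A_d$, let
$$P_A=\{h\leftarrow A\}\ \cup\ \{a\leftarrow h\mid a\in A_d\}\ \cup\ \{a\leftarrow\ \mid a\in A_d\}.$$
Its only answer set is $A_d\cup\{h\}$.

**Proposition 1.** *Let $tr$ be a modular translation of the subprograms of $P_A$ into $\mathcal L(\mathcal K,k)$. Then satisfaction of $A$ is computed by a $(\mathcal K,k)$-circuit of size $O(|AS(tr(P_A))|\cdot\|tr(P_A)\|^4)$.*

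The rules $a\leftarrow h$ let the candidate answer set stay fixed while facts are removed. Negation-as-failure then becomes constant, and only the monotone iteration of $T_P$ remains.

## 4. A Lower Bound for Circuits with Equation Gates

### 4.1 Constraints on a Graph

Fix a prime $p$. Choose $\Delta$ such that $\Delta-1$ is a prime congruent to 1 modulo 4 and
$$\Delta\ge p(t+1),\qquad\text{where } c=\lceil 3\sqrt\Delta/2\rceil,\quad t=4c .$$
There are infinitely many simple $\Delta$-regular graphs $G=(V,E)$ whose second largest eigenvalue is at most $2\sqrt\Delta$ (Lubotzky, Phillips, & Sarnak, 1988). For such a graph put
$$\ell=|E|,\qquad m=\ell^6 .$$
All asymptotic notation refers to $\ell\to\infty$ with $\Delta$ fixed.

Let $E(v)$ be the set of edges at $v$. We give each vertex a constraint $C_v\subseteq\{0,1\}^{E(v)}$. For a set $T$ of coordinates, write $z_T=\prod_{e\in T}z_e$.

**Definition 6.** Let $R$ be $\mathbb Z$ or $\mathbb Z[1/p]$. The constraint $C_v$ is *$t$-free over $R$* if the vectors $(z_T)_{T\subseteq E(v),\,|T|\le t}$, for $z\in C_v$, generate the whole free $R$-module with these coordinates.

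Orient the edges arbitrarily. Let $\sigma_{v,e}=1$ if $e$ leaves $v$, and $\sigma_{v,e}=-1$ if it enters $v$. Let $\gamma_v=1$ at one vertex and $\gamma_v=0$ at the others. Define
$$C_v^{\ge}=\Big\{z\ \Big|\ \sum_{e\in E(v)}\sigma_{v,e}(2z_e-1)\ge1\Big\},\qquad C_v^{p}=\Big\{z\ \Big|\ \sum_{e\in E(v)}\sigma_{v,e}z_e\equiv\gamma_v \pmod p\Big\}.$$

**Proposition 2.** *$C_v^\ge$ is $t$-free over $\mathbb Z$, and $C_v^p$ is $t$-free over $\mathbb Z[1/p]$.*

### 4.2 Two Families of Interpretations

A *pointer* is a function $x:E\to[m]$, and a *table* is a function $y:E\times[m]\to\{0,1\}$. We identify a partial function $u$ from $E$ to $[m]$ with a subset of $E\times[m]$. We write $y[u]$ for the partial assignment $e\mapsto y(e,u(e))$.

There is one atom $a_{v,u}$ for each $v\in V$ and $u:E(v)\to[m]$. The number of atoms is $n=|V|m^\Delta\le\ell^{6\Delta+1}$. Put
$$I_x=\{a_{v,u}\mid u\subseteq x\},\qquad J_y=\{a_{v,u}\mid y[u]\in C_v\}.$$

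**Theorem 1.** *Suppose that one of the following holds:*

1. *every $C_v$ is $t$-free over $R=\mathbb Z$, and $\mathcal K$ contains all rings;*
2. *every $C_v$ is $t$-free over $R=\mathbb Z[1/p]$, and $\mathcal K$ consists of the rings in which $p$ is invertible.*

*For sufficiently large $\ell$, every $(\mathcal K,\ell)$-circuit that outputs 1 on all $I_x$ and 0 on all $J_y$ has size greater than $2^\ell$.*

The proof approximates the circuit gate by gate. The main difficulty is an equation gate whose system is unsolvable for many pointers and solvable for many tables. We show that an affine combination of the solutions for the tables then solves the system of one of the pointers, which is a contradiction. The approximators do not refer to any ring, so the ring may change from gate to gate.

## 5. Separating the Languages

Take unknowns $\xi_{e,j}$ for $(e,j)\in E\times[m]$. Let $A^\ge$ be the inequality atom in which $a_{v,u}$ guards
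$$\sum_{e\in E(v)}\sigma_{v,e}\,\xi_{e,u(e)}\ge1 .$$
Let $A^p$ be the equation atom over $\mathbb F_p$ in which $a_{v,u}$ guards
$$\sum_{e\in E(v)}\sigma_{v,e}\,\xi_{e,u(e)}=\gamma_v .$$
Each has $n$ atoms and $n$ constraints of constant length with coefficients $\pm1$. For $A^\ge$ we may take $p=2$ when choosing $\Delta$.

**Theorem 2.** *Let $\varepsilon=1/(7\Delta)$, and let $G$ be sufficiently large. Suppose that either*

1. *$A=A^\ge$ and $\mathcal K$ contains all rings, or*
2. *$A=A^p$ and $\mathcal K$ consists of the rings in which $p$ is invertible.*

*Then every modular translation $tr$ of the subprograms of $P_A$ into $\mathcal L(\mathcal K,n^\varepsilon)$ satisfies*
$$\|tr(P_A)\|\cdot|AS(tr(P_A))|\ \ge\ 2^{n^\varepsilon}.$$
*In particular, $\|tr(P_A)\|\ge2^{n^\varepsilon}$ if $tr$ is faithful.*

For a set $\Pi$ of primes, let $\mathcal L_\Pi$ consist of the programs built from elementary c-atoms, $\bot$, weight and difference atoms with rational data, and equation atoms over $\mathbb F_p$ for $p\in\Pi$. We measure these programs by their binary length.

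**Corollary 1.**

1. *For programs in $\mathcal L_\Pi$, answer set checking takes polynomial time. This remains true if rational inequality atoms are added.*
2. *$\mathcal L_\Pi$ has a polynomial, faithful, and modular translation into $\mathcal L_{\Pi'}$ if and only if $\Pi\subseteq\Pi'$.*
3. *Programs with rational inequality atoms have no such translation into any $\mathcal L_\Pi$.*

Thus the translatability order on these languages contains infinite chains and infinite antichains.

## 6. Related Work and Discussion

### 6.1 Related Work

Definition 4 is a rule-by-rule form of the requirements of Janhunen (2006). Bessiere et al. (2009) used monotone circuits to rule out small CNF decompositions of constraint propagators, and Proposition 1 follows the same plan for derivations in logic programs. Conditional satisfaction is also the "true" part of the hazard-free extension of a Boolean function, which Ikenmeyer et al. (2019) related to monotone complexity.

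Circuits with only binary order gates are the monotone real circuits of Pudlák (1997). One equation gate over a field is a monotone span program (Karchmer & Wigderson, 1993). Exponential lower bounds are known for each model separately. The closest results are those of Pitassi and Robere (2018), who separate span programs over different characteristics, and of Göös et al. (2019), who show that linear equations are hard for monotone circuits. Theorem 1 treats circuits in which both kinds of gates occur and outputs are reused. We know of no earlier superpolynomial bound for such circuits with equation gates of positive characteristic or over $\mathbb Z$.

Oliveira and Pudlák (2019) study monotone computation by linear programs. Sheshadri (2026) gives lower bounds for circuits of linear programs whose bit length is charged. Compositions of linear schemes over different fields appear in secret sharing (Beimel & Ishai, 2005). Corollary 1 has an analogue in finite model theory, where rank operators of different characteristics are incomparable (Grädel & Pakusa, 2019). That separation rests on symmetry, which our translations need not respect.

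The proof uses several known ideas.

- The overall scheme is the approximation method of Razborov (1985), with spread families used as in Garg et al. (2020) and Lovett et al. (2022).
- Pointers and tables come from Raz and McKenzie (1999).
- Definition 6 adapts the immunity of Alekhnovich and Razborov (2003). The local functionals in Lemma 2 follow Benabbas et al. (2012).
- Turning such a functional into a polynomial whose degree drops under restrictions is due to Pitassi and Robere (2018).
- Lemma 3 is a form of order shattering (Anstee, Rónyai, & Sali, 2002).

The new step is Lemma 4. It makes the algebraic argument work on every sufficiently large and spread pair of sets, and hence at an internal gate of a circuit.

### 6.2 Discussion

The source programs $P_A$ are positive and monotone, so their meaning does not depend on the disputed treatment of non-convex aggregates. The target programs are interpreted by Definition 1. We prove nothing about disjunctive targets, or about non-convex targets under a minimal-model semantics.

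The results concern recursion through a c-atom. A c-atom used only to reject candidate models can be moved under negation, where our target languages allow it at linear cost. Example 2 shows that the number of answer sets cannot be removed from Theorem 2. The proof also needs auxiliary atoms to be private, so it does not cover translations that share a level mapping among all rules. We have not tried to optimize $\varepsilon$.

## 7. Conclusions and Future Work

Under faithful modular translation, native support for sums, difference constraints, and linear equations does not give a succinct implementation of recursive tests on linear inequalities. Equations over different prime fields cannot replace one another, even in combination. Abstract c-atoms therefore cover infinitely many languages with polynomial-time answer set checking that differ exponentially in this sense.

Two questions remain. The first is whether matching constraints, which are hard for monotone circuits (Cavalar et al., 2025), stay hard in the presence of equation gates. The second is whether equations modulo $p$ are hard for targets with inequality atoms whose coefficients are not charged. Our argument does not reach that case, because its affine combinations may have negative weights.

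## Appendix A

We begin with the circuits for single c-atoms.

**Lemma 1.** *Let $B$ be a c-atom of size $s$ that is allowed in positive bodies of $\mathcal L(\mathcal K,k)$, and fix a set $N$. The condition $S\models_N B$, for $S\subseteq N$, is computed by a $(\mathcal K,k)$-circuit of size $O(s^3)$.*

**Proof.** The condition is monotone in $S$, so one order gate suffices if $|B_d|\le k$.

For a weight atom, the least sum over the interval from $S$ to $N$ is
$$\sum_{a\in N\cap B_d}\min(\omega_a,0)+\sum_{a\in S\cap B_d}\max(\omega_a,0).$$
Order gates compute it and compare it with the lower bound. For the upper bound, negate the weights.

Test atoms are monotone, so for them $S\models_N B$ means $S\models B$. An equation atom is one equation gate. A system of difference constraints is unsolvable exactly when its weighted graph has a negative cycle. Give each arc with a false guard a length greater than the sum of the absolute values of all the original lengths. The negated lengths are then nondecreasing in $S$. The Bellman–Ford recurrence from every vertex detects a negative cycle with $O(s^3)$ additions, maxima, and comparisons.

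A parity atom is conditionally satisfied exactly when $N$ satisfies it and $S$ contains every atom of $N$ that has a nonzero coefficient. Its complement is conditionally satisfied exactly when its system becomes unsolvable after adding $\xi_a=0$ for $a\notin N$ and $\xi_a=1$ for $a\in S$. This is an equation gate over $\mathbb F_2$. □

### Proof of Proposition 1

Let $M=A_d\cup\{h\}$ and $Q=tr(P_A)$. For $I\subseteq A_d$, obtain $P_I$ from $P_A$ by deleting the facts for $a\notin I$, and let $Q_I=tr(P_I)$. Since $A$ is monotone, $M\in AS(P_I)$ if and only if $I\models A$.

Every $N\in AS(Q)$ has $N\cap\mathcal A=M$. We use the following observation.

$(*)$ *If $N\in AS(Q)$, $r\in P_A$, $M\subseteq Z\subseteq N$, and $T_{tr(r)}(Z,N)\subseteq Z$, then $N\cap H_r\subseteq Z$.*

Indeed, $Z\cup(N\setminus H_r)$ is closed under $T_Q(\cdot,N)$. The rules of $tr(r)$ cannot distinguish it from $Z$, and the other rules derive nothing in $H_r$. So it contains the least fixpoint $N$.

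For $N\in AS(Q)$, let $Z(N,I)$ be the least fixpoint of $T_{Q_I}(\cdot,N)$. Let $N_I$ be $N$ without the auxiliary atoms of the deleted facts. We claim that
$$I\models A\iff M\subseteq Z(N,I)\text{ for some }N\in AS(Q).$$

"$\Leftarrow$": The set $N_I$ is a model of $Q_I$, whose rules cannot distinguish it from $N$. By $(*)$, $Z(N,I)=N_I$. So $N_I\in AS(Q_I)$, and hence $M\in AS(P_I)$.

"$\Rightarrow$": Choose $N'\in AS(Q_I)$ extending $M$, and choose any $N^0\in AS(Q)$. Put $N=N'\cup(N^0\setminus N^0_I)$. On the atoms of each $tr(r)$, the set $N$ agrees with $N'$ or with $N^0$. So $N$ is a model of $Q$. The least fixpoint of $T_Q(\cdot,N)$ contains $N'$, and therefore $M$. Applying $(*)$ to $N^0$ and each deleted fact shows that it also contains $N^0\setminus N^0_I$. Thus $N\in AS(Q)$, and $Z(N,I)=N'\supseteq M$.

For fixed $N$, the set $Z(N,I)$ is reached within $\|Q\|$ iterations. Heads and negated c-atoms are evaluated in $N$, so they are constants. The input $a$ switches on the rules of $tr(a\leftarrow)$. By Lemma 1, one iteration has a circuit of size $O(\|Q\|^3)$. A disjunction over all $N\in AS(Q)$ completes the circuit. □

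### Proof of Proposition 2

Since $\Delta>2t$, the set $C_v^\ge$ contains a Hamming ball of radius $t$. Substitutions $z_e\mapsto1-z_e$ are automorphisms of the module of integer multilinear polynomials of degree at most $t$. So we may assume that the ball has center 0. Its matrix of monomial values is then triangular with unit diagonal, which proves the first claim.

For $C^p_v$, let $q\ne p$ be a prime. Suppose that a nonzero multilinear polynomial $f$ over $\mathbb F_q$ of degree at most $t$ vanishes on $C_v^p$. Let $z_T$ be a monomial of $f$ of maximum degree.

Choose $t+1$ disjoint groups of $p-1$ variables outside $T$. Set the variables outside $T$ and the groups to 0. The signed sum of a group takes every residue modulo $p$. For each group, fix one assignment for each residue.

Given $b\in\{0,1\}^T$, exactly $p^t$ of the $p^{t+1}$ choices of residues complete $b$ to a member of $C^p_v$. Each monomial of $f$ misses some group, so its sum over all choices is $p$ times its sum over these completions. Hence the sum of $f$ over all choices is 0 for every $b$. But this sum is a multilinear polynomial in $b$ whose top coefficient is $p^{t+1}$ times the coefficient of $z_T$ in $f$. This is a contradiction.

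The vectors in Definition 6 therefore span modulo every prime $q\ne p$. The quotient of the integer module by their span is thus a finite $p$-group, and it vanishes over $\mathbb Z[1/p]$. □

### Proof of Theorem 1

Throughout, $\ell$ is sufficiently large. Put
$$D=\Big\lfloor\frac{|V|}{24\sqrt\Delta}\Big\rfloor,\qquad w=\lfloor D/8\rfloor .$$
Both are $\Theta(\ell)$, and $D\le\ell$. By the eigenvalue bound, twice the number of edges inside $U\subseteq V$ is at most $\Delta|U|^2/|V|+2\sqrt\Delta|U|$. Therefore
$$\text{every }U\text{ with }|U|\le24D\text{ spans at most }c|U|\text{ edges.}\tag{1}$$

Call a partial 0/1-assignment to $E$ *consistent* if, for every set $W$ of at most $12D$ vertices, it has a total extension satisfying $C_v$ for all $v\in W$. Extensions of inconsistent assignments are inconsistent.

**Lemma 2.**

1. *Every set of at most $w$ edges has a consistent assignment.*
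2. *Let $b$ be a consistent assignment to at most $w$ edges, and let $E'$ be the set of the other edges. There is a multilinear polynomial $\psi$ over $R$ in the variables $E'$ with two properties. The coefficient of $z_{E'}$ is 1. Whenever $b'$ is a partial assignment to $E'$ and $b\cup b'$ is inconsistent, all monomials of the restriction $\psi|_{b'}$ have degree less than $|E'|-D$.*

**Proof.** Call $U\subseteq V$ *closed* if each vertex outside $U$ has at most $2c$ neighbors in $U$. Every $U_0$ with $|U_0|\le12D$ lies in a closed set of size at most $2|U_0|$. To see this, repeatedly add a vertex with more than $2c$ neighbors in the current set. For nonempty $U_0$, making $|U_0|$ additions would contradict (1).

*Weights.* Let $R'=R[\zeta]/(\zeta^2-\zeta+1)$. It is a free $R$-module with basis $1,\zeta$, and $\zeta(1-\zeta)=1$. Give the bit 1 the weight $\zeta$ and the bit 0 the weight $1-\zeta$. Let $\mathbf E$ denote summation over $\{0,1\}^E$ with the product weights. All weights are units, and $\mathbf E[1]=1$.

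By $t$-freeness, the functional $\mathbf E$ on polynomials of degree at most $t$ in $E(v)$ is a combination of evaluations at points of $C_v$. Dividing by the weights gives a function $\mu_v$ of the edges $E(v)$, supported on $C_v$, such that
$$\mathbf E[\mu_v f]=\mathbf E[f]\quad\text{whenever $f$ depends on at most $t$ of the edges at $v$.}\tag{2}$$
Here $f$ may also depend on edges outside $E(v)$, since we can fix those first.

*Local functionals.* Choose a closed set $U$ of size at most $4w$ containing the endpoints of the edges assigned by $b$. By consistency, $b$ extends to an assignment of all edges incident with $U$ that satisfies $C_v$ for $v\in U$. Let $\chi$ be the indicator of this assignment divided by its weight. For $W\supseteq U$ define
$$L_W(f)=\mathbf E\Big[f\,\chi\prod_{v\in W\setminus U}\mu_v\Big].$$

Suppose that $U\subseteq U'\subseteq W$, that $U'$ is closed, that $|W|\le24D$, and that $f$ depends only on edges incident with $U'$. Then
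$$L_W(f)=L_{U'}(f).\tag{3}$$
Indeed, if $W\ne U'$, then by (1) some $v\in W\setminus U'$ has at most $2c$ neighbors in $W\setminus U'$. It has at most $4c=t$ neighbors in $W$. So (2) removes the factor $\mu_v$, and (3) follows by induction.

*A global functional.* For $F\subseteq E'$ with $|F|\le D$, choose a closed set $U_F$ of size at most $12D$ containing $U$ and the endpoints of $F$. Put $L(z_F)=L_{U_F}(z_F)$. Put $L(z_F)=0$ for larger $F$, and extend $L$ linearly.

By (3), $L(1)=L_U(1)=1$. Applying (3) with $W=U_F\cup U_{F'}$, for each $F'\subseteq F$, shows that $L(f)=L_{U_F}(f)$ for every function $f$ of the edges $F$.

Let $f$ be the indicator of an assignment to $F$ whose union with $b$ is inconsistent. Let $W'$, of size at most $12D$, witness the inconsistency. Every summand of $L_{U_F\cup W'}(f)$ is zero. By (3),
$$L(f)=0.\tag{4}$$
Now replace $L$ by its coordinate at the basis element 1. It becomes $R$-valued on polynomials over $R$, and both $L(1)=1$ and (4) persist.

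*Part 1.* For empty $b$, the construction works with $U=\emptyset$ and uses no consistency assumption. The indicators of the assignments to $F$ sum to 1. By (4), one of these assignments is consistent.

*Part 2.* For $z\in\{0,1\}^{E'}$, let $\mathbf 1_z$ be its indicator and $|z|$ its number of ones. Let $\psi$ be the multilinear polynomial with values
$$\psi(z)=(-1)^{|E'|-|z|}L(\mathbf 1_z).$$
By Möbius inversion, the coefficient of $z_{E'}$ is $L(1)=1$. Likewise, the coefficient of $z_T$ in $\psi|_{b'}$ is $\pm L(f)$, where $f$ is the indicator of the assignment to $E'\setminus T$ that extends $b'$ by zeros. If $b\cup b'$ is inconsistent and $|E'\setminus T|\le D$, this coefficient is 0 by (4). □

For the next lemma, order the subsets of $\{1,\dots,j\}$ by letting $B'<B$ if the least element of their symmetric difference belongs to $B$. Proper subsets of $B$ precede $B$. For functions $\lambda$ and $f$ on a finite set $Y$, write $\langle\lambda,f\rangle=\sum_{y\in Y}\lambda(y)f(y)$.

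**Lemma 3.** *For each $Y\subseteq\{0,1\}^j$ there is a family $\mathcal S(Y)$ of $|Y|$ sets, closed under subsets, with the following property. For every $B\in\mathcal S(Y)$ there is $\lambda_B:Y\to\{0,\pm1\}$ with $2^{|B|}$ nonzero values such that $\langle\lambda_B,y_B\rangle=1$ and $\langle\lambda_B,y_{B'}\rangle=0$ for all $B'<B$.*

**Proof.** The case $j=0$ is immediate. Otherwise split $Y$ by its last coordinate into $Y_0,Y_1\subseteq\{0,1\}^{j-1}$, and put
$$\mathcal S(Y)=\mathcal S(Y_0)\cup\mathcal S(Y_1)\cup\{B\cup\{j\}\mid B\in\mathcal S(Y_0)\cap\mathcal S(Y_1)\}.$$
This family is closed under subsets and has $|Y_0|+|Y_1|$ members.

For $B\in\mathcal S(Y_i)$, use the function $\lambda^i_B$ given by induction on the corresponding part of $Y$. The sets preceding $B$ are $B'$ and $B'\cup\{j\}$, for $B'<B$ within $\{1,\dots,j-1\}$. Their monomials are all annihilated.

For $B\cup\{j\}$, use $\lambda_B^1-\lambda_B^0$. It annihilates the same monomials and also $y_B$. Its value on $y_{B\cup\{j\}}$ is 1. □

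A *term* is a partial function from $E$ to $[m]$ of size at most $w$. There are at most $2^\ell m^w$ terms. A family of functions $E'\to[m]$ is *$\kappa$-spread* if each partial function $u'$ on $E'$ is contained in at most a fraction $\kappa^{-|u'|}$ of its members.

Let $u$ be a term, and let $E'=E\setminus\operatorname{dom}u$. A pair $(X,Y)$ is *large at $u$* if:

- $X$ is a set of at least $m^{|E'|-D/4}/(2\ell)$ pointers extending $u$, whose restrictions to $E'$ are $\ell^3$-spread;
- the tables in $Y$ agree on $\operatorname{dom}u\times[m]$, and their common assignment $y[u]$ is consistent;
- $|Y|\ge m^{-2\ell}\,2^{|E'|m}$.

**Lemma 4.** *Let $(X,Y)$ be large at $u$, and let $K\in\mathcal K$. Consider at most $4^\ell m^w$ linear equations over $K$, where equation $i$ is labeled with a term $u_i$. For each $y\in Y$, let $\xi_y$ satisfy every equation $i$ for which $y[u_i]$ is consistent. Let $\beta_i(y)$ be the left side minus the right side of equation $i$ at $\xi_y$. If $K$ is not a field, assume that the modulus, or each integer $\beta_i(y)$, has $2^{O(\ell)}$ bits.*

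*Then for some $x\in X$, the equations with $u_i\subseteq x$ have a common solution.*

**Proof.** We identify members of $X$ with their restrictions to $E'$, and members of $Y$ with their restrictions to $E'\times[m]$. Fix an order on $E'\times[m]$. Let $b=y[u]$, take $\psi$ from Lemma 2, and map its coefficients into $K$. The hypothesis on $\mathcal K$ makes this possible.

*Step 1: more than half of $X$ lies in $\mathcal S(Y)$.* Otherwise the members of $X$ outside $\mathcal S(Y)$ form an $(\ell^3/2)$-spread family $\mathcal F$.

Put $\tau=\lceil2\ell\log_2m\rceil$ and $\rho=1/(2\tau)$. Include each element of $E'\times[m]$ in a random set independently with probability $\rho$. Let $Z$ count the members of $\mathcal F$ contained in this set. Then
$$\frac{\mathbb E Z^2}{(\mathbb EZ)^2}=\frac1{|\mathcal F|^2}\sum_{x,x'\in\mathcal F}\rho^{-|x\cap x'|}\le\Big(1+\frac2{\rho\ell^3}\Big)^{\ell}<2 .$$
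The first inequality follows by summing over the possible intersections inside $x$ and using spreadness. Hence $\Pr[Z>0]>1/2$.

The union of $\tau$ independent such sets contains each element independently with probability at most $1/2$. So a uniformly random subset contains no member of $\mathcal F$ with probability less than $2^{-\tau}\le m^{-2\ell}$. But $\mathcal S(Y)$ is closed under subsets, so none of its $|Y|$ members contains a member of $\mathcal F$. This contradicts the bound on $|Y|$.

Put $X^*=X\cap\mathcal S(Y)$.

*Step 2: a dependence.* Let $\mathcal G$ be the family of $K$-valued functions on $Y$ of the form
$$y\mapsto\beta_i(y)\cdot\mathbf 1\big[y[u_i|_{E'}]=b'\big]\cdot y_{u'} .$$
Here $i$ is any equation and $b'$ is any assignment to $E'\cap\operatorname{dom}u_i$. The set $u'$ is any partial function from $E'$ to $[m]$ of size less than $|E'|-D$. Then
$$|\mathcal G|\le4^\ell m^w\cdot2^\ell\cdot2^\ell m^{|E'|-D}\le16^\ell m^{|E'|-7D/8},\qquad\text{so}\qquad |X^*|\ge m^{D/2}|\mathcal G| .$$

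We claim that some combination $\lambda=\sum_{x\in X^*}\alpha_x\lambda_x$ annihilates $\mathcal G$, where the $\alpha_x$ are not all zero and each nonzero one is a unit of $K$. Over a field, this is linear dependence.

Otherwise, map each subset of $X^*$ to the vector of values that the sum of its functionals takes on $\mathcal G$. Each $\lambda_x$ has at most $2^\ell$ nonzero entries, and $|X^*|\le m^\ell$. So each coordinate of the vector has $2^{O(\ell)}$ bits. Since $m^{D/2}=2^{\Omega(\ell\log\ell)}$, there are more subsets than vectors. Two subsets have the same vector, and their difference gives coefficients in $\{0,\pm1\}$.

*Step 3: an affine combination.* Let $x$ be least with $\alpha_x\ne0$, and rescale so that $\alpha_x=1$. Put $\psi_x(y)=\psi(y[x])$. This polynomial is $y_x$ plus a combination of monomials of proper subsets of $x$. By Lemma 3,
$$\langle\lambda,\psi_x\rangle=1 .$$
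Consequently
$$\xi=\sum_{y\in Y}\lambda(y)\,\psi_x(y)\,\xi_y$$
is an affine combination of the $\xi_y$. The residual of equation $i$ at $\xi$ is therefore $\langle\lambda,\beta_i\psi_x\rangle$.

Suppose that $u_i$ is contained in the pointer $x$. Then $u_i$ agrees with $u$ on their common domain. If $\beta_i(y)\ne0$, then $y[u_i]$ is inconsistent, and so is its extension $b\cup b'$, where $b'=y[u_i|_{E'}]$. Thus
$$\beta_i(y)\psi_x(y)=\sum_{b':\ b\cup b'\text{ inconsistent}}\beta_i(y)\,\mathbf 1\big[y[u_i|_{E'}]=b'\big]\,\psi|_{b'}(y[x]).$$
By Lemma 2, this function lies in the span of $\mathcal G$. So the residual is zero, and $\xi$ is the required solution. □

We can now prove the theorem. Suppose that a circuit as in its statement has size at most $2^\ell$.

*Approximators.* To each input or gate $g$ we assign a real number $\hat g(u)$ for every term $u$. These numbers determine values on pointers and tables:
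$$\hat g(x)=\max\{\hat g(u)\mid u\subseteq x\},\qquad \hat g(y)=\max\{\hat g(u)\mid y[u]\text{ is consistent}\}.$$
The empty term takes part in both maxima.

For the input $a_{v,u}$, assign 1 to the term $u$ and 0 to all other terms. Then $\hat g(x)=g(I_x)$ and $\hat g(y)\le g(J_y)$, because a consistent assignment to $E(v)$ belongs to $C_v$.

For a gate $g$, let $g^*$ be the function on pointers and tables obtained by applying the gate to the approximators of the values it reads. Let $\hat g(u)$ be the least $\theta$ such that
$$\Pr_y\big[\,y[u]\text{ is consistent and }g^*(y)\le\theta\,\big]>m^{-\ell},\tag{5}$$
where $y$ is a uniformly random table. Such a $\theta$ exists: by Lemma 2, $y[u]$ is consistent with probability at least $2^{-w}$.

Call $x$ *bad at $g$* if $\hat g(x)<g^*(x)$, and call $y$ *bad at $g$* if $\hat g(y)>g^*(y)$.

*Few tables are bad.* By the minimality of $\hat g(u)$ and a union bound over terms, the fraction of tables that are bad at $g$ is at most $2^\ell m^{w-\ell}$.

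*Few pointers are bad.* Put $\delta=D/(4\ell)$ and $\kappa=m^{1-\delta}\ge\ell^{9/2}$. We claim that the fraction of pointers that are bad at $g$ is at most $m^{-\delta w}$.

Suppose not. Choose a maximal partial function $u$ that is contained in at least a fraction $\kappa^{-|u|}$ of the bad pointers. Counting gives $m^{-\delta w}\kappa^{-|u|}<m^{-|u|}$, so $|u|<w$ and $u$ is a term.

Let $X$ be the set of bad pointers extending $u$. By maximality, their restrictions to $E'=E\setminus\operatorname{dom}u$ are $\kappa$-spread. In particular,
$$|X|\ge\kappa^{|E'|}\ge m^{|E'|-D/4}.$$
Every $x\in X$ has $g^*(x)>\hat g(x)\ge\hat g(u)$.

Average (5) over the values of the table on $\operatorname{dom}u\times[m]$. This gives a set $Y$ of more than $m^{-\ell}2^{|E'|m}$ tables that agree there, have $y[u]$ consistent, and satisfy $g^*(y)\le\hat g(u)$. Hence
$$g^*(x)>g^*(y)\quad\text{for all }(x,y)\in X\times Y.\tag{6}$$
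The pair $(X,Y)$ is large at $u$. It remains large if we keep at least a fraction $1/(2\ell)$ of $X$ and a fraction $1/\ell$ of $Y$. There are two cases.

1. *$g$ is an equation gate.* Replace each equation with guard $g_i\ge\theta_i$ by one labeled copy for each term $u'$ with $\hat g_i(u')\ge\theta_i$. There are at most $4^\ell m^w$ copies. The approximated guard holds at $x$ exactly when the label of some copy is contained in $x$. It holds at $y$ exactly when $y[u']$ is consistent for some label $u'$.

   By (6), the system is solvable at every $y\in Y$ and at no $x\in X$. A solvable system over $\mathbb Z$ has a solution of polynomial binary length (Schrijver, 1986, Chapter 5). So the bound on bits in Lemma 4 can be met, and that lemma gives a contradiction.

2. *$g$ is an order gate reading $g_1,\dots,g_j$, where $j\le\ell$.* Let $\theta_i$ be the largest number such that $\hat g_i\ge\theta_i$ on at least a fraction $1/(2\ell)$ of $X$. Then $\hat g_i>\theta_i$ on less than that fraction. So some $x_0\in X$ has $\hat g_i(x_0)\le\theta_i$ for all $i$.

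   By (6) and monotonicity, every $y\in Y$ has an index $i$ with $\hat g_i(y)<\hat g_i(x_0)\le\theta_i$. One index $i$ serves at least a fraction $1/\ell$ of $Y$. We obtain a large pair with $\hat g_i\ge\theta_i$ on its pointers and $\hat g_i<\theta_i$ on its tables. The argument of case 1 now applies to the single equation $0=1$ over $\mathbb Q$ with guard $g_i\ge\theta_i$.

This proves the claim.

*Conclusion.* Suppose that $x$ and $y$ are bad at no gate. Since all gates are nondecreasing, induction along the circuit gives $\hat g(x)\ge g(I_x)$ and $\hat g(y)\le g(J_y)$ for every $g$.

Such a pointer exists, because $2^\ell m^{-\delta w}<1$. At the output gate $g$, some term $u$ therefore has $\hat g(u)\ge1$. Every table with $y[u]$ consistent has $\hat g(y)\ge1>g(J_y)$, so it is bad at some gate. These tables make up a fraction of at least $2^{-w}$. But the fraction of tables that are bad at some gate is at most $4^\ell m^{w-\ell}<2^{-w}$. This contradiction proves Theorem 1. □

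### Proof of Theorem 2

Use the constraints $C_v^\ge$ for $A^\ge$, and the constraints $C_v^p$ for $A^p$.

In the system guarded by $I_x$, each unknown $\xi_{e,x(e)}$ occurs twice, with opposite signs. Adding the constraints gives $0\ge|V|$ in the first case and $0=1$ in the second. So $I_x\models A$.

The system guarded by $J_y$ is solved by $\xi=2y-1$ in the first case and by $\xi=y$ in the second. So $J_y\not\models A$.

Since $n\le\ell^{6\Delta+1}$, we have $2\le n^\varepsilon\le\ell/5$ for large $\ell$. Propositions 1 and 2 and Theorem 1 give
$$|AS(tr(P_A))|\cdot\|tr(P_A)\|^4=\Omega(2^\ell).$$
Hence $|AS(tr(P_A))|\cdot\|tr(P_A)\|\ge2^{\ell/5}\ge2^{n^\varepsilon}$. If $tr$ is faithful, then $tr(P_A)$ has exactly one answer set. □

### Proof of Corollary 1

1. Test atoms are monotone, and they are evaluated in polynomial time by Gaussian elimination or linear programming. Weight atoms are handled by the formula in Lemma 1. The fixpoint is reached within $|M|$ iterations.
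2. If $\Pi\subseteq\Pi'$, use the identity. Otherwise choose $p\in\Pi\setminus\Pi'$. It is invertible in every field used by $\mathcal L_{\Pi'}$. The programs $P_{A^p}$ belong to $\mathcal L_\Pi$ and have length polynomial in $n$. Apply the second part of Theorem 2.
3. Apply the first part of Theorem 2 to the programs $P_{A^\ge}$. □
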